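\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\X}{{\bf X}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\bet}{{\bm \eta}}
\newcommand{\cl}{{\rm cl}}

\begin{document}

\title{A sharp logarithmic limit on fits of diffusion constants from trajectories with Brownian displacement moments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weighted fits of the square displacement from a fixed origin recover the diffusion constant of a $d$-dimensional Brownian trajectory of $N$ steps with a relative variance asymptotic to $4/(d\ln N)$, whereas two-time averages reach $2/(dN)$. We show that the logarithmic value is the best that {\em any} estimator can guarantee once independence of the steps is replaced by conditions on the displacement moments. We consider stationary, ergodic, isotropic walks in which each step is isotropic given the past, and whose displacements have exactly the Brownian moments, at every lag, up to a fixed even order of at least four. Over this class the minimax mean square relative error is asymptotic to $4/(d\ln N)$, however high the fixed order. The known single-time fit attains this limit if displacements are measured from the last point of the trajectory. If they are measured from the first point, its worst-case error is asymptotically three times larger.
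\end{abstract}

\maketitle

A single particle tracking experiment records one realization of a random motion, while the diffusion constant $D$ that one wants from it is an ensemble average \cite{saxton}. How well the former determines the latter depends on the fitting procedure. It also depends on how much one is prepared to assume about the motion.

For Brownian motion (BM) the situation is well understood. Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{bdmo} optimized the weights in least-squares fits of the square displacement from the starting point. They found that a weight decaying as $t^{-2}$ gives a relative variance asymptotic to $4/(d\ln N)$ for $N$ steps in $d$ dimensions. They later treated arbitrary sampling times \cite{bdmo2} and fractional BM \cite{bdmo3}. They also pointed out that two-time methods do much better. These have a variance of order $1/N$ and come close to the Cram\'er-Rao bound even with localization errors \cite{berglund,mb,vbf}.

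The $1/N$ law, however, relies on the rapid decorrelation of the squared steps. The usual evidence that a motion is Brownian is of another kind: there is no drift, the mean square displacement is linear in the lag, and the non-Gaussian parameters \cite{rahman} vanish. Such evidence might seem sufficient. A slowly fluctuating diffusivity does spoil time averages \cite{uma}, but in the standard models, where it is independent of the thermal noise, it also makes the displacements non-Gaussian \cite{cs}. We therefore ask: if the displacement moments are known to be Brownian at all lags, by how much can the precision found in Ref.~\cite{bdmo} be improved?

In this paper we show that, in the worst case, it cannot be improved at all, even by a constant factor. We take the frame interval as the unit of time and denote the steps by $\bxi_t=\X_t-\X_{t-1}\in\mathbb{R}^d$, $t\in\mathbb{Z}$, with $\X_0={\bf 0}$. A law of the steps is called {\em admissible} if
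\begin{itemize}
\item[(i)] it is stationary, and unchanged when one orthogonal matrix is applied to all steps;
\item[(ii)] the conditional law of each step, given all earlier steps, is invariant under orthogonal matrices.
\end{itemize}
Thus every step takes a fresh random direction, but its length may depend on the history. For an integer $p$, let ${\cal C}_p(D)$ be the set of admissible ergodic laws such that
\begin{equation}
\label{moments}
\E\{|\X_n|^{2k}\}=(2Dn)^k\,d(d+2)\cdots(d+2k-2)\qquad\text{for all } n\ge1 \text{ and } 1\le k\le p\,.
\end{equation}
By isotropy, all moments of $\X_n$ of order up to $2p$ are then those of BM. Fix $0<D_1<D_2$. We rate an estimate $D_f$, which may be any measurable function of $\X_1,\dots,\X_N$, by its worst-case error
\begin{equation}
{\cal R}(D_f)=\sup_{D_1\le D\le D_2}\ \sup_{{\cal C}_p(D)}\E\left\{(D_f/D-1)^2\right\}.
\end{equation}

Three unbiased estimates are of particular interest:
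\begin{equation}
\label{fits}
D_{\to}=\sum_{j=1}^N w_j\frac{|\X_j|^2}{2dj}\,,\qquad
D_{\leftarrow}=\sum_{j=1}^N w_j\frac{|\X_N-\X_{N-j}|^2}{2dj}\,,\qquad
D_{\rm ta}=\frac{1}{2dN}\sum_{j=1}^N|\bxi_j|^2 ,
\end{equation}
where $w_j\propto j/(4j^2-1)$ and $\sum_j w_j=1$. The first is the discrete fit of Ref.~\cite{bdmo}. The second is the same fit applied to the reversed trajectory. The third is the time-averaged square step, a two-time estimate whose relative variance for BM is $2/(dN)$.

We prove the following for every fixed $d\ge1$ and every fixed finite $p\ge2$, as $N\to\infty$. First, uniformly over ${\cal C}_p(D)$,
\begin{equation}
\label{resA}
\Var(D_{\leftarrow}/D)=\frac{4}{d\ln N}+O\big((\ln N)^{-3/2}\big)\,.
\end{equation}
Second, and this is the main result, no estimate of any form guarantees a smaller error:
\begin{equation}
\label{resB}
\inf_{D_f}{\cal R}(D_f)\sim\frac{4}{d\ln N}\,.
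\end{equation}
Third, the other two estimates in Eq.~(\ref{fits}) obey
\begin{equation}
\label{resC}
{\cal R}(D_{\rm ta})\sim\frac{4}{d\ln N}\,,\qquad {\cal R}(D_{\to})\sim\frac{12}{d\ln N}\,.
\end{equation}
Fourth moments alone therefore impose a universal rate on time averages, and no finite number of further moments improves it.

The idea behind Eq.~(\ref{resB}) is as follows. Multiply a whole trajectory by a random amplitude $\sqrt R$. An observer of that trajectory cannot distinguish $R$ from a change in $D$, but the ensemble acquires a positive excess kurtosis. The walker can cancel this excess by slowing down after large displacements. Such feedback on one time scale makes the diffusivity fluctuate, which adds kurtosis on all shorter scales, so that the feedback there must be stronger. The resulting cascade can be continued down to a single frame as long as $\Var(R)$ stays below about $4/(d\ln N)$.

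Some ingredients have precedents. Martingales with Brownian marginals, known as fake Brownian motions, have been built in many ways (see \cite{hk,blps} and references therein). Among them are the use of a frozen random amplitude \cite{ol} and the mixing of a chosen martingale with a compensating one \cite{hobson}, and we borrow both devices. Those works prescribe the full law of the displacement from one time origin. Here finitely many moments are prescribed from every origin at once, and the logarithm comes from this requirement. Quadratic feedback of past displacements on the variance is familiar from financial modelling \cite{sentana,borland}. It is used there to produce heavy tails, and we use it with the opposite sign.

We start the proofs with Eq.~(\ref{resA}), which needs only $p=2$. By scaling we may set $2D=1$. We write $\|G\|_\nu=(\E\{|G|^\nu\})^{1/\nu}$, and $C$ denotes constants that for now depend only on $d$. Let
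\begin{equation}
z_{t,m}=\frac{|\X_{t+m}-\X_t|^2}{dm}-1\,,\qquad q_t=\frac{|\bxi_t|^2}{d}-1\,,\qquad \bar q_r=\frac1r\sum_{t=1}^r q_t\,.
\end{equation}
By Eq.~(\ref{moments}), each $z_{t,m}$ and $q_t$ has mean zero and variance $2/d$. The weights satisfy $w_j=[1+O(j^{-2})]/(j\Lambda)$ with $\Lambda=\ln N+O(1)$. Hence, for fixed $\gamma>0$ and $0\le\gamma'<1$,
\begin{align}
\frac2d\sum_{m,n=1}^N w_mw_n\frac{\min(m,n)}{\max(m,n)}&=\frac{4}{d\ln N}+O\big((\ln N)^{-2}\big)\,,\label{sum1}\\
\sum_{m\le n\le N}w_mw_n\Big(\frac mn\Big)^{\gamma}(\ln 2m)^{-\gamma'}&=O\big((\ln N)^{-1-\gamma'}\big)\,.\label{sum2}
\end{align}

Consider two windows of lengths $m\le n$ that end at the same time. By stationarity their displacements may be taken to be ${\bf b}=\X_m$ and ${\bf a}+{\bf b}$, where ${\bf a}=\X_0-\X_{m-n}$. Given the steps up to time $0$, the vector ${\bf b}$ has mean zero and a covariance proportional to the identity, by (ii). Thus $\E\{|{\bf a}|^2\,{\bf a}\cdot{\bf b}\}=0$ and $\E\{({\bf a}\cdot{\bf b})^2\}=\E\{|{\bf a}|^2|{\bf b}|^2\}/d$. Expanding $\E\{|{\bf a}+{\bf b}|^4\}$ and applying Eq.~(\ref{moments}) to ${\bf a}$, ${\bf b}$ and ${\bf a}+{\bf b}$, we get
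\begin{equation}
(2+4/d)\,\Cov(|{\bf a}|^2,|{\bf b}|^2)=-4S\,,\qquad S=\E\{({\bf a}\cdot{\bf b})\,|{\bf b}|^2\}\,.
\end{equation}
Since $\Cov(|{\bf a}+{\bf b}|^2,|{\bf b}|^2)=\Cov(|{\bf a}|^2,|{\bf b}|^2)+2S+2dm^2$, it follows that
\begin{equation}
\label{back}
\E\{z_{N-m,m}\,z_{N-n,n}\}=\frac{2m}{dn}+\frac{4S}{(d+2)d^2mn}\,.
\end{equation}
H\"older's inequality gives $|S|\le Cn^{1/2}m^{3/2}$. By Eqs.~(\ref{sum1}) and (\ref{sum2}), the variance $V_N=\Var(D_{\leftarrow}/D)$ is therefore at most $C/\ln 2N$.

To sharpen this bound we first transfer it to $\bar q_r$. For $0\le h\le m\le r$,
\begin{equation}
\label{average}
\Big\|\frac1r\sum_{t=0}^{r-1}z_{t-h,m}-\bar q_r\Big\|_2\le C\sqrt{m/r}\,.
\end{equation}
Indeed, $z_{t,m}-m^{-1}\sum_{j=t+1}^{t+m}q_j$ has a bounded norm, is known at time $t+m$, and has mean zero given the steps up to time $t$. Two such variables are orthogonal when their starting times differ by $m$ or more, so their average is $O(\sqrt{m/r})$. What remains is an average of copies of $\bar q_r$ shifted by at most $m$ steps, and each copy is within $O(m/r)$ of $\bar q_r$.

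Now average $r$ consecutive time shifts of the reversed fit of length $N'\le r$. Averaging cannot increase the variance, so Eq.~(\ref{average}) with $h=m$ gives
\begin{equation}
\label{transfer}
\|\bar q_r\|_2\le \sqrt{V_{N'}}+C\sqrt{N'/r}\,.
\end{equation}
The choice $N'=\lceil\sqrt r\,\rceil$ yields $\|\bar q_r\|_2\le C(\ln 2r)^{-1/2}$.

We can now return to $S$. By (ii), the conditional mean increment of $\X_j|\X_j|^2$ at step $j$ equals that of $(d+2)(1+q_j)\X_{j-1}$. Since $\E\{{\bf a}\cdot\X_{j-1}\}=0$,
\begin{equation}
S=(d+2)\sum_{j=1}^m\E\{({\bf a}\cdot\X_{j-1})\,q_j\}\,.
\end{equation}
Split the sum into blocks of $r=\lceil\sqrt m\,\rceil$ terms and replace $\X_{j-1}$ by its value at the start of its block. This costs at most $C\sqrt{nr}$ per term. Each complete block then contributes at most $C\sqrt{nm}\,r\|\bar q_r\|_2$, and an incomplete last block at most $C\sqrt{nm}\,r$. Hence $|S|\le Cn^{1/2}m^{3/2}(\ln 2m)^{-1/2}$. Inserting this in Eq.~(\ref{back}) and using Eqs.~(\ref{sum1}) and (\ref{sum2}) proves Eq.~(\ref{resA}). Equation~(\ref{transfer}) with $N'=\lceil r/(\ln r)^2\rceil$ then gives, uniformly over ${\cal C}_2(D)$,
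\begin{equation}
\label{eb}
\E\{\bar q_r^{\,2}\}\le\frac{4}{d\ln r}+O\big((\ln r)^{-3/2}\big)\,.
\end{equation}
As $D_{\rm ta}/D-1=\bar q_N$, we have the upper bounds in Eq.~(\ref{resB}) and in the first relation of Eq.~(\ref{resC}).

The lower bound takes more work. We will define a norm that measures the violation of Eq.~(\ref{moments}), build a walk with a hidden amplitude for which this norm is small, and then remove the violation exactly. Set
\begin{equation}
M=N\lceil\ln N\rceil^2,\qquad L=\ln M\sim\ln N\,.
\end{equation}
From here on $N$ is large, and the positive constants $c$, $C$ may depend on $d$, $p$ and a small parameter $\delta$ introduced below, but not on $N$.

For an admissible law with exponential moments, let $X^{(1)}_n$ be the first Cartesian component of $\X_n$, and write
\begin{equation}
\Phi_n(\lambda)=\E\big\{e^{\lambda X_n^{(1)}-n\lambda^2/2}\big\}\,,\qquad
\Phi_{n+1}(\lambda)-\Phi_n(\lambda)=\sum_{k\ge1}g_k(n)\,\lambda^{2k}.
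\end{equation}
We call the array $g=(g_k(n))$, with $1\le k\le p$ and $0\le n\le M$, the {\em defect} of the law. If $g=0$, then Eq.~(\ref{moments}) holds with $2D=1$ for all $n\le M$. The entry $g_1(n)$ does not depend on $n$, because the steps are uncorrelated. A mixture of admissible laws is admissible, and its defect is the corresponding average of their defects.

For a sequence $f(0),\dots,f(M)$ put $\nabla f(n)=f(n)-f(n-1)$, and define
\begin{equation}
\label{norm}
|f|_l^2=f(0)^2+\sum_{n=1}^M\frac{[\nabla f(n)]^2}{n^{l-1}}\,,\qquad
\|g\|_{\cal H}^2=\sum_{k=1}^p|g_k|_{2k-2}^2\,.
\end{equation}
The index $l=0$ will be used only for constant sequences. The arrays with constant $g_1$ form a finite-dimensional Euclidean space ${\cal H}$. The norm $|f|_l$ is non-increasing in $l$, and $|f(n)|\le2n^{l/2}|f|_l$ for $n\ge1$ by the Cauchy-Schwarz inequality.

We need one summation rule for these norms. If $f(n)=\sum_{i=1}^n\phi_i(n)$ and $s\ge1$, then
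\begin{equation}
\label{rule}
|f|_{l+2s}\le C\sqrt L\,\max_{1\le i\le M}\ i^{1-s}|\phi_i|_l\,.
\end{equation}
To see this, note that $[\nabla f(n)]^2\le2\phi_n(n)^2+2n\sum_{i<n}[\nabla\phi_i(n)]^2$. Dividing by $n^{l+2s-1}$ and summing over $n$ gives $|f|_{l+2s}^2\le10\sum_i i^{1-2s}|\phi_i|_l^2$, and $\sum_{i\le M}1/i\le 1+L$.

Our basic walks are driven by independent standard Gaussian vectors $\bet_t,\bet'_t\in\mathbb{R}^d$:
\begin{equation}
\label{model}
\bxi_t=\beta\,\bet_t+\sqrt{1-\beta^2+v_t}\ \bet'_t\,,\qquad v_t=v(\bet_{t-1},\dots,\bet_{t-M})\,.
\end{equation}
Here $0<\beta\le2$, and $v\ge\beta^2-1$ is a bounded function that is unchanged when one orthogonal matrix acts on all its arguments. Given the past, $\bxi_t$ is a centered Gaussian vector whose covariance is $1+v_t$ times the identity, so the law is admissible.

On averaging over the $\bet'_t$, step $t$ contributes a factor $\exp(\beta\lambda\eta_t^{(1)}-\beta^2\lambda^2/2+\lambda^2v_t/2)$ to $\Phi_n$. We use the steps $-n,\dots,0$ for $\Phi_{n+1}$ and the steps $-n,\dots,-1$ for $\Phi_n$. Averaging also over $\bet_0$, we obtain the exact formula
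\begin{equation}
\label{exact}
\Phi_{n+1}(\lambda)-\Phi_n(\lambda)=\E\left\{\big(e^{\lambda^2v_0/2}-1\big)\,e^{\lambda^2A_n/2}\,Z_n(\beta\lambda)\right\},
\end{equation}
where
\begin{equation}
A_n=\sum_{i=1}^nv_{-i}\,,\qquad
Z_n(\mu)=\exp\Big(\mu\sum_{i=1}^n\eta^{(1)}_{-i}-\frac{n\mu^2}{2}\Big)=\sum_{l\ge0}Z_{n,l}\,\mu^l .
\end{equation}

Since $\E\{Z_n(\mu)Z_{n'}(\mu')\}=e^{\mu\mu'\min(n,n')}$, the variables $\nabla Z_{n,l}=Z_{n,l}-Z_{n-1,l}$ with $n,l\ge1$ are mutually orthogonal. Their second moments are $[n^l-(n-1)^l]/l!$, which lies between $n^{l-1}/l!$ and $n^{l-1}$. By Bessel's inequality, for any square-integrable $G$ and any $l\ge0$,
\begin{equation}
\label{bessel}
\big|\,n\mapsto\E\{GZ_{n,l}\}\,\big|_l\le\|G\|_2\,.
\end{equation}

Suppose that $\rho=\|v_0\|_{2p}\le1$. By Eq.~(\ref{exact}), $g_k(n)$ is the sum of the terms
\begin{equation}
\frac{\beta^l}{2^{r+s}\,r!\,s!}\,\E\{v_0^rA_n^sZ_{n,l}\}\,,\qquad r\ge1,\quad s,l\ge0,\quad 2r+2s+l=2k\,.
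\end{equation}
Note that $2k-2\ge l+2s$. A term with $s=0$ therefore has $|\cdot|_{2k-2}$-norm at most $C\rho^r$, by Eq.~(\ref{bessel}). For $s\ge1$ we write $A_n^s=\sum_{i\le n}(A_i^s-A_{i-1}^s)$, and H\"older's inequality gives $\|v_0^r(A_i^s-A_{i-1}^s)\|_2\le s\,i^{s-1}\rho^{r+s}$. Equations~(\ref{bessel}) and (\ref{rule}) then bound the norm of the term by $C\sqrt L\rho^{r+s}$. Identifying arrays with power series truncated after $\lambda^{2p}$, we conclude that in ${\cal H}$
\begin{equation}
\label{expansion}
g=\frac{\lambda^2}{2}\,\E\{v_0Z_n(\beta\lambda)\}+\frac{\lambda^4}{4}\sum_{i=1}^n\E\{v_0v_{-i}Z_n(\beta\lambda)\}+O\big(\rho^2+\sqrt L\rho^3\big)\,.
\end{equation}
The first term is linear in $v$, with norm at most $C\|v_0\|_2$. The second is bilinear, with norm at most $C\sqrt L$ times the product of the $\|\cdot\|_4$-norms of its two factors. These two bounds do not require $v$ to be bounded.

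We will obtain $v$ by truncating polynomials. Let $\cl_\delta(x)$ be the point of $[-\delta,\delta]$ nearest to $x$, so that $|x-\cl_\delta(x)|\le x^2/\delta$. We use the standard fact that a polynomial $G$ in Gaussian variables obeys $\|G\|_\nu\le C\|G\|_2$, with $C$ depending only on $\nu<\infty$ and on the degree \cite{janson}.

We are now ready to hide the amplitude. Fix $0<\delta<1/2$ with $(1+\delta)D_1\le D_2$, and set
\begin{equation}
\beta^2=1-\delta\,,\qquad \alpha(x)=\frac{2\beta^2}{d\,(x+\delta)}\,,\qquad \sigma^2=\frac{4\beta^4}{d\,(1+\delta)}\,.
\end{equation}
These choices solve the equation of the cascade described earlier, in which $x$ stands for $\ln n/L$:
\begin{equation}
\label{riccati}
2\beta^2\alpha(x)=\sigma^2+d\int_x^1\alpha(y)^2\,dy\,,\qquad 0\le x\le1\,.
\end{equation}
Let ${\bf Y}$ be the walk (\ref{model}) with $v_t=\cl_\delta(F_t)$, where
\begin{equation}
\label{feedback}
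F_t=-\sum_{1\le j<i\le M}\kappa_i\ \bet_{t-i}\cdot\bet_{t-j}\,,\qquad \kappa_i=\frac{\alpha(\ln i/L)}{L\,i}\,.
\end{equation}

Independently of the noises, let $R=1+\sigma\zeta/\sqrt L$. Here $\zeta$ is a fixed bounded variable with mean $0$, variance $1$ and a smooth density $f_\zeta$ such that $J=\int (f_\zeta')^2/f_\zeta\le1+\delta$. To get one, multiply the Gaussian density by the square of a wide, even, smooth cutoff, and then normalize and rescale. We claim that the defect $g^*$ of the walk $\sqrt R\,{\bf Y}$ satisfies
\begin{equation}
\label{small}
\|g^*\|_{\cal H}\le C/L\,.
\end{equation}

To prove this, write $F_t=\sum_{i,j}K_t(i,j)\,\bet_i\cdot\bet_j$, with $K_t$ a symmetric matrix with zero diagonal. We have $|K_t(t-i,t-j)|\le C/[L\max(i,j)]$ for $1\le i,j\le M$, and the other entries vanish. The matrix $1/\max(i,j)$ has operator norm at most $4$, by Hardy's inequality. The operator and Hilbert-Schmidt norms therefore obey
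\begin{equation}
\label{Knorms}
\|K_t\|_{\rm op}\le C/L\,,\qquad \|K_t\|_{\rm HS}\le C/\sqrt L\,.
\end{equation}
In particular $\|F_t\|_\nu=O(L^{-1/2})$ for every fixed $\nu$.

For a given $R$, the walk $\sqrt R\,{\bf Y}$ is again of the form (\ref{model}), with $\beta\sqrt R$ in place of $\beta$ and with
\begin{equation}
\label{vR}
v_t=R\,[1+\cl_\delta(F_t)]-1=R-1+F_t+O(1/L)\,.
\end{equation}
The error is measured in $\|\cdot\|_4$ and is uniform in $R$. As $\rho=O(L^{-1/2})$, the remainder in Eq.~(\ref{expansion}) is $O(1/L)$. Replacing $v_t$ by $R-1+F_t$ in the two explicit terms also costs $O(1/L)$.

After this replacement the two terms can be computed exactly. For a matrix $B$, let $B[n]$ be the sum of its entries with both indices in $\{-n,\dots,-1\}$. The weight $Z_n(\mu)$ shifts the means of $\eta^{(1)}_{-n},\dots,\eta^{(1)}_{-1}$ by $\mu$, and so
\begin{align}
\E\{F_tZ_n(\mu)\}&=\mu^2K_t[n]\,,\\
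\E\{F_0F_{-i}Z_n(\mu)\}&=\E\{F_0F_{-i}\}+4\mu^2(K_0K_{-i})[n]+\mu^4K_0[n]\,K_{-i}[n]\,.
\end{align}
Setting $\mu=\beta\sqrt R\,\lambda$ and averaging over $R$, we find
\begin{equation}
\label{gstar}
g^*=\frac{\lambda^4}{4}\Big(2\beta^2K_0[n]+\sum_{i=1}^n\big[\Var(R)+\E\{F_0F_{-i}\}\big]\Big)
+\frac{\beta^2\lambda^6}{4}\sum_{i=1}^n\phi_i(n)+\frac{\beta^4\lambda^8}{4}\sum_{i=1}^n\psi_i(n)+O(1/L)\,,
\end{equation}
where
\begin{equation}
\phi_i(n)=\Var(R)\,(K_0+K_{-i})[n]+4(K_0K_{-i})[n]\,,\qquad \psi_i(n)=\E\{R^2\}\,K_0[n]\,K_{-i}[n]\,.
\end{equation}

The terms in $\lambda^6$ and $\lambda^8$ are small. For any $B$, the increment $\nabla B[n]$ is a sum of $2n-1$ entries, and different $n$ involve different entries. Hence $|B[\cdot]|_2\le\sqrt2\,\|B\|_{\rm HS}$. Also $|B[n]|\le n\|B\|_{\rm op}$ and $\|K_0K_{-i}\|_{\rm HS}\le\|K_0\|_{\rm op}\|K_{-i}\|_{\rm HS}$. With Eq.~(\ref{Knorms}) and the product rule for increments, these bounds give $|\phi_i|_2+|\psi_i|_4\le CL^{-3/2}$. By Eq.~(\ref{rule}) with $s=1$, both terms are $O(1/L)$ in ${\cal H}$.

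The term in $\lambda^4$ is small because of a cancellation. For $1\le n\le M$,
\begin{equation}
\E\{F_0F_{-n}\}=d\sum_{i=1}^{M-n}(i-1)\,\kappa_i\kappa_{i+n}=d\sum_{n<i\le M}i\kappa_i^2+O(L^{-2})=\frac dL\int_{\ln n/L}^1\alpha(y)^2\,dy+O(L^{-2})\,.
\end{equation}
In the second equality, the terms with $i\le n$ are each $O(1/(nL^2))$. Those with $i>n$ equal $i\kappa_i^2[1+O(n/i)]$. The terms added at the upper end have $i>M/2$ and total $O(L^{-2})$. Equation~(\ref{riccati}) now gives
\begin{equation}
\label{balance}
\Var(R)+\E\{F_0F_{-n}\}=2\beta^2n\kappa_n+O(L^{-2})\,.
\end{equation}
On the other hand, $\nabla K_0[n]=-(n-1)\kappa_n$. The bracket multiplying $\lambda^4$ in Eq.~(\ref{gstar}) thus vanishes at $n=0$ and has increments $2\beta^2\kappa_n+O(L^{-2})$. Its $|\cdot|_2$-norm is $O(1/L)$, and Eq.~(\ref{small}) follows.

Next we show that much larger defects than $g^*$ can be produced at will. There is a constant $c_0>0$ such that
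\begin{equation}
\label{ball}
\text{every } g\in{\cal H} \text{ with } \|g\|_{\cal H}<c_0/\sqrt L \text{ is the defect of an admissible law.}
\end{equation}
For this it is enough to find, for each unit vector $e\in{\cal H}$ and each $0<\tau\le c$, an admissible law with
\begin{equation}
\label{direction}
\langle g,e\rangle_{\cal H}\ge c\,\tau-C\sqrt L\,\tau^2 .
\end{equation}
Indeed, take $\tau$ to be a small fixed multiple of $L^{-1/2}$, so that the right-hand side is at least $c_0/\sqrt L$. A point outside the convex hull of these defects is weakly separated from the hull along some unit vector $e$, so its norm is at least $c_0/\sqrt L$. Each point of the hull is the defect of a finite mixture of the laws. To establish Eq.~(\ref{direction}) we distinguish two cases.

Suppose first that $\sum_ke_k(0)^2\ge1/2$. Take independent steps whose density is $1+\tau H({\bf x})$ times the standard Gaussian density. We choose $H$ radial, with $|H|\le C$ and
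\begin{equation}
Q(\lambda)\equiv\E\big\{H(\bet_0)\,e^{\lambda\eta_0^{(1)}-\lambda^2/2}\big\}=\sum_{k=1}^pe_k(0)\lambda^{2k}+O(\lambda^{2p+2})\,.
\end{equation}
Such an $H$ exists, with support in the unit ball. Indeed, after averaging over directions, the coefficients of $1,\lambda^2,\dots,\lambda^{2p}$ in the exponential are polynomials in $|\bet_0|^2$ of degrees exactly $0,1,\dots,p$, and so they are linearly independent on that ball. For this law $\Phi_{n+1}-\Phi_n=\tau Q(1+\tau Q)^n$. Thus $g_k(0)=\tau e_k(0)$, and $|\nabla g_k(n)|\le C\tau^2n^{k-2}$ for $k\ge2$. The increments contribute at most $C\sqrt L\tau^2$ to the norm (\ref{norm}), which gives Eq.~(\ref{direction}).

Otherwise, the increments of $e$ carry at least half of its squared norm. Let $\bar Z_{n,l}$ be obtained from $Z_{n,l}$ by replacing the first coordinate axis with a unit vector ${\bf u}$ and averaging uniformly over ${\bf u}$. Then $\E\{\bar Z_{n,l}Z_{n',l'}\}$ equals $\E\{Z_{n,l}Z_{n',l'}\}$ times the average of $(u^{(1)})^l$, which is positive for even $l$. Take the walk (\ref{model}) with $\beta^2=1/2$ and $v_0=\cl_{1/2}(G)$, where
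\begin{equation}
G=\tau\sum_{k=2}^p\sum_{n=1}^M\frac{\nabla e_k(n)}{n^{2k-3}}\,\nabla\bar Z_{n,2k-2}\,.
\end{equation}
By orthogonality, and since averaging over ${\bf u}$ does not increase norms, $\|G\|_2\le\tau$. Hence $\rho\le C\tau$ and $\|v_0-G\|_2\le C\tau^2$. By Eq.~(\ref{expansion}), the defect equals $(\lambda^2/2)\,\E\{GZ_n(\beta\lambda)\}$ up to $O(\sqrt L\tau^2)$. This array vanishes at $n=0$, and each of its increments is $\tau\nabla e_k(n)$ times a factor bounded below by a positive constant. This gives Eq.~(\ref{direction}) again, and proves (\ref{ball}).

We can now assemble the example. By Eqs.~(\ref{small}) and (\ref{ball}), there is a number $\theta>0$ of order $L^{-1/2}$ such that $-(1-\theta)g^*/\theta$ is the defect of a finite mixture of the laws just described. Follow this correcting law with probability $\theta$, and the law of $\sqrt R\,{\bf Y}$ with probability $1-\theta$. The result is admissible and its defect is exactly zero.

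Take independent blocks of $M$ steps from this mixture, lay them end to end, and shift time by an independent offset uniform in $\{0,\dots,M-1\}$. The new law is admissible. Given the offset, any displacement is a sum of independent pieces with Brownian moments up to order $2p$, so Eq.~(\ref{moments}) holds at {\em all} lags. The law is also ergodic. Given the offset, a shift-invariant event has probability $0$ or $1$, because the blocks are independent and identically distributed, and invariance makes this probability the same for all offsets. Multiplying the walk by $\sqrt{2D}$ thus produces a member of ${\cal C}_p(D)$, for every $D$.

With probability at least $(1-\theta)(1-N/M)=1-o(1)$, the $N$ observed steps lie in a single block drawn from $\sqrt R\,{\bf Y}$. For every estimate, therefore,
\begin{equation}
\label{reduction}
{\cal R}(D_f)\ge[1-o(1)]\sup_{D_1\le D\le D_2}\E\left\{\Big(D_f\big(\sqrt{2DR}\,{\bf Y}\big)/D-1\Big)^2\right\}.
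\end{equation}
The walk ${\bf Y}$ is independent of $R$, and its law does not involve $D$. Once we condition on it, the task is to estimate $D$ from the single number $DR$. If $f_R$ is the density of $R$, the Fisher information of this number is
\begin{equation}
I(D)=\frac1{D^2}\,\E\left\{\Big(1+\frac{Rf_R'(R)}{f_R(R)}\Big)^2\right\}=[1+o(1)]\,\frac{JL}{\sigma^2D^2}\,.
\end{equation}

We apply the van Trees inequality \cite{gl}. For a smooth family of densities, and a smooth prior density $\pi(D)$ vanishing at the ends of its interval, it states that the $\pi$-average of the mean square error of any estimate is at least $[\int\pi I+\int(\pi')^2/\pi]^{-1}$. Choose a fixed prior on $[D_1,(1+\delta)D_1]$ with $\int(\pi')^2/\pi<\infty$. Equation~(\ref{reduction}) then yields
\begin{equation}
\liminf_{N\to\infty}\ (\ln N)\inf_{D_f}{\cal R}(D_f)\ge\frac{\sigma^2}{J(1+\delta)^2}\ge\frac4d\,\frac{(1-\delta)^2}{(1+\delta)^4}\,.
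\end{equation}
Letting $\delta\to0$ proves Eq.~(\ref{resB}). Together with Eq.~(\ref{eb}), it also proves the first relation of Eq.~(\ref{resC}).

It remains to treat the forward fit $D_\to$. Consider again any law in ${\cal C}_2(D)$, with $2D=1$. The process $n(z_{0,n}-\bar q_n)$ is a martingale, so for $m\le n$
\begin{equation}
\label{forw}
\E\{z_{0,m}z_{0,n}\}=\frac{2m}{dn}+\E\{z_{0,m}\bar q_n\}-\frac mn\,\E\{z_{0,m}\bar q_m\}\,.
\end{equation}
The last term is at most $C(m/n)(\ln 2m)^{-1/2}$ in absolute value. To handle the middle term, note that a time shift by $t$ changes $\bar q_n$ by $O(t/n)$ in norm. Stationarity and Eq.~(\ref{average}) then give, for $m\le r\le n$,
\begin{equation}
\label{smooth}
\E\{z_{0,m}\bar q_n\}=\E\{\bar q_r\bar q_n\}+O\big(r/n+\sqrt{m/r}\,\big)\,.
\end{equation}

Denote the value of the left-hand side at $m=1$ by
\begin{equation}
\label{Gamma}
\Gamma_n=\E\{q_1\bar q_n\}=\frac1n\sum_{j=0}^{n-1}\E\{q_0q_{-j}\}\,.
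\end{equation}
With $r=\lceil m^{1/3}n^{2/3}\rceil$, Eq.~(\ref{smooth}) shows that $\E\{z_{0,m}\bar q_n\}-\Gamma_n=O((m/n)^{1/3})$. Both terms of this difference are also $O((\ln 2n)^{-1/2})$. Taking the geometric mean of the two bounds, the difference is $O((m/n)^{1/6}(\ln 2m)^{-1/4})$. The pairs of indices whose maximum is $n$ have total weight $[2\ln n+O(1)]/(n\Lambda^2)$. Summing Eq.~(\ref{forw}) with the help of Eqs.~(\ref{sum1}) and (\ref{sum2}), we obtain
\begin{equation}
\label{forwvar}
\Var(D_\to/D)=\frac4{d\ln N}+\frac{2}{(\ln N)^2}\sum_{n=1}^N\frac{\ln n}{n}\,\Gamma_n+O\big((\ln N)^{-5/4}\big)\,.
\end{equation}
Equation~(\ref{smooth}) with $m=1$ and $r=\lceil n/(\ln n)^2\rceil$, followed by the Cauchy-Schwarz inequality and Eq.~(\ref{eb}), gives $\Gamma_n\le[4+o(1)]/(d\ln n)$ as $n\to\infty$, uniformly over the class. Hence ${\cal R}(D_\to)\le[12+o(1)]/(d\ln N)$.

Our example shows that this bound is sharp. The expression (\ref{Gamma}) is linear in the law, so we can evaluate it on each component of the mixture. For a walk of the form (\ref{model}), the differences $q_t-v_t$ are martingale increments of bounded variance, and therefore
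\begin{equation}
\Gamma_n=\frac1n\sum_{j=1}^{n-1}\E\{v_0v_{-j}\}+O(n^{-1/2})\,.
\end{equation}
For the correcting laws of this form, $\Gamma_n=O(1/L+n^{-1/2})$. The same holds for those with independent steps, since there $\E\{q_0\}=O(\tau)$. The total weight of the correcting laws is $\theta=O(L^{-1/2})$. For $\sqrt R\,{\bf Y}$, Eqs.~(\ref{vR}) and (\ref{balance}) give $\E\{v_0v_{-j}\}=2\beta^2j\kappa_j+O(L^{-3/2})$, with $\beta^2=1-\delta$, and $j\kappa_j$ decreases with $j$. Lastly, cutting into blocks multiplies $\E\{q_0q_{-j}\}$ by $1-j/M$, which changes $\Gamma_n$ by $O(L^{-2})$ for $n\le N$. Altogether,
\begin{equation}
\Gamma_n\ge\frac{4(1-\delta)^2}{d\,(\ln n+\delta L)}-C\big(L^{-3/2}+n^{-1/2}\big)\,,\qquad n\le N\,.
\end{equation}
Inserting this in Eq.~(\ref{forwvar}) gives
\begin{equation}
\liminf_{N\to\infty}\ (\ln N)\,{\cal R}(D_\to)\ge\frac4d+\frac{8(1-\delta)^2}{d}\int_0^1\frac{x\,dx}{x+\delta}\,.
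\end{equation}
The right-hand side tends to $12/d$ as $\delta\to0$, which completes the proof of Eq.~(\ref{resC}).

The scope of these results should be kept in mind. Equations~(\ref{resB}) and (\ref{resC}) concern the worst case, and the unfavorable law depends on $N$. For a trajectory known to be Brownian, $D_{\rm ta}$ remains far more precise than either single-time fit. Moreover, $p$ is arbitrary but fixed. The upper bounds apply in particular to walks in our classes whose displacements are exactly Gaussian at every lag, but we have not proved the lower bounds for that smaller set.

In summary, the variance $4/(d\ln N)$ was found in Ref.~\cite{bdmo} as the optimum of one family of fits for one process. It is also the asymptotic minimax error among all estimates, for stationary ergodic isotropic walks with conditionally isotropic steps and Brownian displacement moments up to any fixed order $2p\ge4$. In this setting the worst-case error of the original fit can be lowered by a factor of three, simply by reading the trajectory backwards. No method, two-time or otherwise, lowers it further at leading order.

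\end{document}
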